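# Backward elimination using p-values when the model dimension is proportional to the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact limit of classical backward elimination in linear regression with one response and independent Gaussian regressors, when the number of regressors is proportional to the sample size. The estimated coefficients behave as copies of a Gaussian process stopped at a moving barrier. The covariance of the process and the barrier determine each other, and we prove that this system has exactly one solution. The solution gives the limiting size, residual variance, prediction error and proportion of spurious variables of the selected model. It also gives the true level of the t-test for a regressor kept in the model, which exceeds the nominal level.

## 1 Introduction

We study variable selection in the linear regression

$$Y=X\beta+\varepsilon, \tag{1}$$

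where $X$ is an $n\times M$ matrix, $M=M_n$ is proportional to $n$, and the coefficients are of the order of their standard errors. Identifying the true model is then out of reach. The natural questions are which model a procedure returns, how well that model predicts, and how far its p-values can be trusted.

Pokarowski, Mielniczuk and Teisseyre (2012) studied selection criteria based on p-values. Their greedy version follows Zheng and Loh (1997) and orders the variables once, by their p-values in the full model. They proved consistency for a fixed true model, under conditions that force $M_n/n\to0$. Recomputing the p-values after every deletion gives backward elimination, one of the oldest stepwise methods (cf. Efroymson, 1960). It is the greedy maximiser of their maximal p-value criterion, and it is the least squares case of the pruning rule of Hassibi and Stork (1993).

The existing theory of backward elimination mainly gives sufficient conditions for exact recovery (Couvreur and Bresler, 2000; Ament and Gomes, 2021). In proportional dimension, Freedman (1983) analysed one screening pass on pure noise. Bai, Fujikoshi and Hu (2018) analysed one-pass deletion with proportionally many responses, where the deletion statistics concentrate. With one response they remain random, and each deletion perturbs all the others. Fletcher and Rangan (2012) and Su (2018) obtained precise results for forward methods, and Su names backward selection as a direction for further work. State evolution (Bayati and Montanari, 2011) describes a fixed number of Lipschitz iterations, whereas backward elimination makes of order $n$ discontinuous steps. To our knowledge its limit has not been identified before.

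Our main contribution is that limit, for the whole elimination path. It is an inverse first-passage problem in which the process is also unknown. For Brownian motion such problems were solved by Anulova (1980), Chen et al. (2011), Ekström and Janson (2016) and Beiglböck et al. (2018), and derived from particle systems by Klump (2023). Our process is specified only by a self-consistent covariance, as in spin glass dynamics (Ben Arous and Guionnet, 1995), so no Markov property is available.

The uniqueness proof turns the barrier comparison of Loynes (1970) into an energy inequality, and closes that inequality by a choice of clock. The convergence proof uses a variant of the leave-one-predictor-out method of El Karoui et al. (2013), in which a variable is protected from deletion instead of being left out.

Section 2 defines the procedure and the limiting problem. Section 3 states the results and Section 4 proves them. The auxiliary lemmas are proved in the Appendix.

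## 2 Backward elimination and its limiting problem

For $S\subseteq\{1,\dots,M\}$ let $\hat\beta(S)\in\mathbb R^M$ be the least squares estimator in model $S$, padded with zeros. Let $RSS(S)$ be its residual sum of squares and $\Omega^S=(X_S'X_S)^{-1}$. For $j\in S$, the t-statistic and the cost of deletion are

$$T_j(S)=\frac{\hat\beta_j(S)}{\{\Omega^S_{jj}RSS(S)/(n-|S|)\}^{1/2}},\qquad RSS(S\setminus\{j\})-RSS(S)=\frac{\hat\beta_j(S)^2}{\Omega^S_{jj}}. \tag{2}$$

**Backward elimination.** Let $S_0$ be the full model. Put $S_{k+1}=S_k\setminus\{j_k\}$, where $j_k$ has the largest p-value in $S_k$, that is, the smallest $|T_j(S_k)|$. The procedure at level $\alpha$ stops at the first $k=\hat k_\alpha$ for which all p-values are below $\alpha$.

Put $\tau_j=k/M$ if $j=j_k$. Let $Z_j$ interpolate linearly the values $\sqrt n\,\hat\beta_j(S_k)$ at the times $k/M\le\tau_j$, and be constant afterwards.

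**The limiting problem.** Fix $\gamma\in(0,1)$, $\sigma>0$ and a compactly supported law $\pi$. Let $\Theta\sim\pi$, let $G$ be an independent continuous centred Gaussian process on $[0,1)$, and let $b:[0,1)\to[0,\infty)$ be upper semicontinuous. Define

$$Z_t=\Theta+G_t,\qquad \tau=\inf\{t:|Z_t|\le b(t)\},\qquad \eta_t=Z_t1_{\{\tau>t\}}.$$

We call $(G,b)$ a *solution* if, for all $t,t'\in[0,1)$,

$$P(\tau\le t)=t, \tag{3}$$

$$K(t,t'):=E\,G_tG_{t'}=\sigma^2+\gamma\,E(\eta_t-\Theta)(\eta_{t'}-\Theta). \tag{4}$$

Here $t$ is the fraction of variables deleted, and $\eta_t$ is a typical rescaled estimate. We also put

$$s(t)=\gamma(1-t),\qquad r(t)=\sigma^2(1-\gamma)+\gamma\int_0^t(1-s(v))\,b(v)^2\,dv .$$

## 3 Results

We impose the following conditions.

- **(A1)** The entries of $X$ are independent $N(0,1)$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$.
- **(A2)** $M_n/n\to\gamma\in(0,1)$.
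- **(A3)** The numbers $\theta_j=\sqrt n\,\beta_j$ are uniformly bounded, and their empirical law converges to $\pi$.

No sparsity is required. Pure noise is the case $\pi=\delta_0$.

**Theorem 1.** *The limiting problem has a solution, and the law of $G$ and the function $b$ are unique. The barrier is right-continuous, vanishes at $0$, and is positive on $(0,1)$.*

**Theorem 2.** *Assume (A1)–(A3). The following convergences hold in probability.*

*(i) The empirical law of $(\theta_j,\tau_j,Z_j)$, $j\le M$, converges weakly to the law of $(\Theta,\tau,Z_{\cdot\wedge\tau})$. Paths carry the topology of locally uniform convergence.*

*(ii) Locally uniformly in $t,t'\in[0,1)$, with $k=\lfloor tM\rfloor$ and $l=\lfloor t'M\rfloor$,*

$$RSS(S_k)/n\to r(t),\qquad \sigma^2+\langle\hat\beta(S_k)-\beta,\hat\beta(S_l)-\beta\rangle\to K(t,t').$$

Thus $K(t,t)$ is the limiting prediction error for a new observation. The coefficients of determination underlying the minimal and maximal p-value criteria converge to $1-r(t)/(\sigma^2+\gamma E\Theta^2)$ and $1-r(0)/r(t)$. If the fraction of zero coefficients tends to $\pi(\{0\})$, the proportion of spurious variables in $S_k$ tends to $P(\Theta=0\mid\tau>t)$. The same proof gives the same limits when each step deletes the smallest $|\hat\beta_j(S_k)|$, a rule known as iterative magnitude pruning.

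Let $z_\alpha$ be the standard normal quantile of order $1-\alpha/2$, and put

$$t_\alpha=\inf\{t:(1-s(t))\,b(t)\ge z_\alpha\sqrt{r(t)}\}.$$

**Corollary 1.** *Assume (A1)–(A3). For all $\alpha\in(0,1)$ outside a countable set, $\hat k_\alpha/M\to t_\alpha\in(0,1)$ in probability. For such $\alpha$ and every $p<2$, the limiting proportion of retained variables with p-value in $[\alpha-x,\alpha]$ is $O(x^p)$ as $x\downarrow0$.*

So the reported p-values have zero density at the cutoff. The next result quantifies the failure of naive inference after selection (cf. Leeb and Pötscher, 2005).

**Corollary 2.** *Add to (1) a term $\beta_0x_0$, where $x_0\ne0$ is independent of $(X,\varepsilon)$, for instance a randomised treatment. Keep $x_0$ in every model and eliminate the other variables at a level $\alpha$ as in Corollary 1. Then $\hat\beta_0-\beta_0$, divided by its reported standard error, converges in law to $N(0,\lambda^2)$, where*

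$$\lambda^2=\frac{(1-s(t_\alpha))^2K(t_\alpha,t_\alpha)}{r(t_\alpha)}>1 .$$

The proofs use the independence and normality in (A1) in an essential way. We make no claim about other designs.

## 4 Proofs

By rescaling we take $\sigma=1$. We fix $T<1$ and work on $[0,T]$, and constants $c,C>0$ may depend on $T$. For random variables $\|\cdot\|$ is the $L^2$ norm. Two standard Gaussian facts are used throughout.

- By chaining, if $\|G_v-G_{v'}\|^2\le a|v-v'|^p$ on an interval of length $d$, then the oscillation $\operatorname{osc}G$ on that interval has sub-Gaussian norm at most $C_p(ad^p)^{1/2}$.
- By the Cameron–Martin formula, adding $E\psi\xi$ to every element $\xi$ of a Gaussian space containing $\psi$ multiplies the law by $\exp(\psi-\|\psi\|^2/2)$.

The first two lemmas concern an arbitrary solution.

**Lemma 1.** *(i) With $C$ independent of $T$, we have $\|G_t\|\le C$ and $\|G_{t'}-G_t\|^2\le C(t'-t)\sup_{(t,t']}b^2$.*

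*(ii) The barrier is right-continuous, $b(0)=0$, and $b$ is bounded away from zero on compact subsets of $(0,1)$. Moreover $|Z_\tau|=b(\tau)$ almost surely.*

Let $\mathcal H_t$ be the closed span of $\{G_v:v\le t\}$, and $\mathcal F_t=\sigma(\Theta,\mathcal H_t)$. Let $\Pi$ be the orthogonal projection of $L^2$ onto $\mathcal H_T$. It maps $\mathcal F_t$-measurable variables into $\mathcal H_t$. Put $h_t=G_t-\gamma\Pi\eta_t$.

**Lemma 2.** *(i) The process $h$ has independent increments and variance $r(t)$. We have $h_0=(1-\gamma)G_0$, and $\{h_v:v\le t\}$ spans $\mathcal H_t$. For $\xi\in\mathcal H_t$ and $t'>t$,*

$$\gamma E[\xi Z_{t'};\,t<\tau\le t']=-E[(1-\gamma1_{\{\tau>t\}})\,\xi\,(G_{t'}-G_t)]. \tag{5}$$

*(ii) Let $U_t=\int_0^t dh/(1-s)$. For $0<t'-t\le\rho\le1/2$,*

$$\|(G_{t'}-G_t)-(U_{t'}-U_t)\|\le C\sqrt{\log(1/\rho)}\int_t^{t'}b+C\rho^{5/4}. \tag{6}$$

*(iii) For all $t,t'$, we have $EG_th_{t'}\ge1-\gamma$ and $K(t,t')\ge1-\gamma$.*

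The third lemma concerns the finite sample. The *$j$-protected path* $(S^j_k)$ follows the same rule as $(S_k)$, except that $j$ is never deleted. The two paths agree for $k\le M\tau_j$. Let $Z^j$ interpolate $\sqrt n\,\hat\beta_j(S^j_k)$. Let $b_n(k/M)$ and $b_n^j(k/M)$ be the values of $\sqrt n|\hat\beta_i|$ for the variable $i$ deleted at step $k$ of the ordinary and the protected path.

With fresh independent standard normal variables $\xi_i^*$, let $G^*$ interpolate

$$\xi_0^*+\sum_i\xi_i^*\{\beta_i-\hat\beta_i(S_k)\}.$$

Its conditional covariance $K_n$ interpolates the second quantity in Theorem 2(ii).

**Lemma 3.** *(i) There are a σ-field $\mathcal G_j$ and independent standard normal variables $\xi_i$, independent of $\mathcal G_j$, with the following properties. The column $X_j$ and the protected path are $\mathcal G_j$-measurable. For $S\ni j$, so are $RSS(S)$, $\hat\beta_i(S)$ and $\Omega^S_{ii'}$ with $i,i'\neq j$, and*

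$$\|X_j\|\{\hat\beta_j(S)-\beta_j\}=\xi_0+\sum_{i\ne j}\xi_i\{\beta_i-\hat\beta_i(S)\},\qquad \|X_j\|^2\Omega^S_{jj}=1+\sum_{i,i'\in S\setminus\{j\}}\xi_i\xi_{i'}\Omega^S_{ii'}. \tag{7}$$

*(ii) There are events $\mathcal A_j\in\mathcal G_j$ with $P(\bigcap_j\mathcal A_j)\to1$ on which, for times in $[0,T]$,*

$$b_n^j\le C,\qquad \operatorname{Var}(Z^j_t\mid\mathcal G_j)\le C,\qquad \operatorname{Var}(Z^j_{t'}-Z^j_t\mid\mathcal G_j)\le C|t'-t|.$$

*The same bounds hold for $b_n$ and $G^*$ with probability tending to one.*

*(iii) With probability tending to one, $n\Omega^{S_k}_{jj}=(1-|S_k|/n)^{-1}+O(n^{-1/3})$ for all $k\le TM$ and $j\in S_k$, and no $Z^j$ changes sign on $[0,\tau_j\wedge T]$.*

### 4.1 Proof of Theorem 1

Existence is obtained in Section 4.2, and the properties of $b$ are in Lemma 1. For uniqueness, take two solutions. A tilde marks the second one, and $\delta$ denotes a difference, as in $\delta b=\tilde b-b$. Constants may depend on the suprema of the two barriers on $[0,T]$.

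**Step 1: a common clock.** Let $N>2$ be a constant, to be chosen in Step 3. Reparametrise the first solution by $u=\int_0^tb^N$ and the second by $u=\int_0^t\tilde b^N$, keeping the same symbols. We consider those $u$ for which both original times are at most $T$. The laws of $\tau$ and $\tilde\tau$ become

$$d\mu=b^{-N}du,\qquad d\tilde\mu=\tilde b^{-N}du,$$

and $s(u)=\gamma P(\tau>u)$. By Lemma 2(i), both solutions can be built from the same $\Theta$, the same $G_0$ and the same Brownian motion $B$, with

$$dU=\{\gamma/(1-s)\}^{1/2}\,b^{1-N/2}\,dB, \tag{8}$$

and likewise for $\tilde U$. The spaces $\mathcal H_u$ and the σ-fields $\mathcal F_u$ are then common to both.

Put $e=\operatorname{sgn}Z_0$, $g=eZ-b$, $\tilde g=e\tilde Z-\tilde b$ and $H=\tilde g-g=e\,\delta G-\delta b$. Then $\tau$ is the first time at which $g\le0$. Define

$$I_u=1_{\{\tau\wedge\tilde\tau>u\}},\qquad O_u=1_{\{\tilde\tau\le u<\tau\}},\qquad \tilde O_u=1_{\{\tau\le u<\tilde\tau\}},$$

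$$D(u)=E\Big[|\tilde\eta_u|\sup_{v\le u}(g_v)_-\Big]+E\Big[|\eta_u|\sup_{v\le u}(\tilde g_v)_-\Big],\qquad \mathcal E(u)=D(u)+\|\delta G_u\|^2 .$$

For a window $[u_1,u_2]$ let

$$F(u)=\int_{u_1}^u\delta b\,(b^{1-N}-\tilde b^{1-N})\,dv .$$

The integrand is nonnegative and vanishes only where $b=\tilde b$.

**Claim.** *There are constants $N,\kappa,C_0$ such that the following holds for all small $\epsilon>0$. Put $L=\log(1/\epsilon)$ and $\ell=\kappa/L$. If $(\mu+\tilde\mu)[u_1,u_2]\le\ell$ and $\mathcal E(u_1)\le\sqrt\epsilon$, then*

$$\sup_{[u_1,u_2]}\mathcal E+F(u_2)\le C_0\{\mathcal E(u_1)+\epsilon\}.$$

The Claim implies uniqueness. Start at a point where $\mathcal E=0$, such as $u=0$. Over $k$ consecutive windows, $\mathcal E\le(C_0+1)^k\epsilon$. This is at most $\sqrt\epsilon$ for $k\le L/\{2\log(C_0+1)\}$, and these windows cover a $(\mu+\tilde\mu)$-length bounded below independently of $\epsilon$. Letting $\epsilon\to0$ gives $\mathcal E=0$, and $b=\tilde b$ almost everywhere, on that length. Finitely many repetitions cover the whole interval. Hence the clocks, the processes and the right-continuous barriers coincide.

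To prove the Claim, put $W_u=\delta U_u-\delta U_{u_1}$. With suprema over the window, define

$$x=\sup\|\delta G_u\|,\qquad m=\|W_{u_2}\|,\qquad y=\sup\|\delta G_u-W_u\|,\qquad \bar D=\sup D(u),$$

$$\omega=\sup_u\sup_{\xi}E\big[(1+|\xi|)(|Z_u|O_u+|\tilde Z_u|\tilde O_u)\big],$$

where $\xi$ ranges over unit vectors of the Gaussian space. Below, $\kappa$ is small, and $\epsilon$ is small depending on $\kappa$. Constants denoted by $C$ do not depend on $\kappa$.

**Step 2: discretisation.** Fix $u$ in the window and put $J=(u_1,u]$ and $\rho=\epsilon^8$. Divide $J$ into at most $1/\rho$ cells $(v_i,v_{i+1}]$, each of $(\mu+\tilde\mu)$-measure at most $\rho$. Write $\Delta_i$ for the increment over a cell. The largest oscillation of $G$ or $\tilde G$ on a cell is $O(\epsilon)$ in each $L^p$.

Let $\chi$ be $\mathcal F_{v_i}$-measurable, with $\|\chi\|\le C$ and $\chi=0$ on $\{\tau\le v_i\}$. Then

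$$|E\,\chi\Delta_iG|\le CL\,\mu(v_i,v_{i+1}]\;E|\chi Z_{v_i}|+C\rho^{9/8}. \tag{9}$$

Indeed, $E\chi\Delta_iU=0$. Truncate the Gaussian variable $\Delta_i(G-U)$ at $C\sqrt L$ standard deviations and use (6). This gives the bound $CL\,E|\chi|\int_{\rm cell}b\,d\mu+C\rho^{9/8}$. On $\{\tau>v_{i+1}\}$ we have $b\le|Z_{v_i}|+\operatorname{osc}G$ throughout the cell, and $\tau$ lies in the cell with probability at most $\rho$. So $E|\chi|\sup_{\rm cell}b\le E|\chi Z_{v_i}|+C\sqrt\rho$, which proves (9). The same inequality holds with tildes.

Lemma 1 gives $x\le\epsilon^{1/4}+C\sqrt\ell$. Gaussian tail bounds and a union bound over cells therefore give an event $\mathcal A$, with $P(\mathcal A^c)\le C\epsilon^2$, on which

$$\operatorname{osc}G\le1,\qquad \operatorname{osc}\tilde G\le1,\qquad \sup|\delta G|\le C\sqrt L\,x+\epsilon\le1 \tag{10}$$

over the window.

**Step 3: an energy inequality.** In this step constants do not depend on $N$. Put $f_v=EG_vG_{u_1}$ and $f_v^\circ=E\tilde G_vG_{u_1}$. Lemmas 1 and 2 give $c\le f\le C$ everywhere, and $|f^\circ-f|\le Cx$ on the window. For $a>0$ define

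$$\tau^a=\inf\{v:g_v+af_v\le0\},\qquad V_v=\sup_{[0,v]}(g_-/f),\qquad w=f\,e\tilde Z .$$

Then $\{\tau^a\le v\}=\{V_v\ge a\}$. Let $\mathcal J^a$ be the increment of $w$ over $[\tau^a,\tilde\tau]\cap[u_1,u]$, taken as zero if this set is empty. Pathwise,

$$w_u1_{\{\tau^a\le u<\tilde\tau\}}-w_{u_1}1_{\{\tau^a\le u_1<\tilde\tau\}}=\mathcal J^a+w_{\tau^a}1_{\{\tau^a\in J,\ \tau^a\le\tilde\tau\}}-w_{\tilde\tau}1_{\{\tilde\tau\in J,\ \tau^a\le\tilde\tau\}}. \tag{11}$$

Integrate over $a>0$ and take expectations. The left side becomes the increment of $E[f|\tilde\eta|V]$, a quantity comparable to the first term of $D$. We bound the three terms on the right.

*First term.* Rounding endpoints to the grid gives

$$E\int\mathcal J^a\,da=\sum_iE[V_{v_i}1_{\{\tilde\tau>v_i\}}\Delta_iw]+O(\epsilon).$$

Here $\Delta_iw=ef_{v_{i+1}}\Delta_i\tilde G+e\tilde Z_{v_i}\Delta_if$, and (6) gives $|\Delta_if|\le C\sqrt L\,\mu(v_i,v_{i+1}]+C\rho^{5/4}$. By (9), this term is at most $C\kappa\bar D+C\epsilon$.

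*Third term.* At $\tilde\tau$ we have $w=f\tilde b$ and $g=-H$, so $V\ge H_+/f$. This term is at most $-E[(\tilde bH_+)(\tilde\tau);\tilde\tau\in J]$.

*Second term.* If $\tau^a\le\tilde\tau$, then $e\tilde Z\ge\tilde b$ at $\tau^a$. Replace the former condition by the latter. Next sum over the two fixed signs $e$, dropping the requirement $e=\operatorname{sgn}Z_0$. Both operations increase the term.

For fixed $e$, apply the Cameron–Martin formula with $\psi=aeG_{u_1}$. This shift turns $\tau^a$ into the first time at which $eZ\le b$. When that time is positive, it equals $\tau$ and $e=\operatorname{sgn}Z_0$. The term is therefore at most

$$E\Big[1_{\{\tau\in J\}}\int_0^\infty \exp(a|G_{u_1}|)\,\big\{f\,(e\tilde Z-af^\circ)\,1_{\{H\ge af^\circ\}}\big\}(\tau)\,da\Big].$$

At $\tau$ we have $e\tilde Z=b+e\,\delta G$. So the inner integral is at most

$$(f/f^\circ)\,H_+\,(b+|\delta G|)\exp(CH_+|G_{u_1}|),$$

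evaluated at $\tau$. This variable is bounded in $L^2$, because $\sup|\delta G|$ has small sub-Gaussian norm. Hence $\mathcal A^c$ contributes $O(\epsilon)$.

On $\mathcal A\cap\{\tau\in J\}$ we have $|G_{u_1}|\le C$, since $\Theta$ and $b$ are bounded. Also $H_+\le(\delta b)_-+|\delta G|\le C$. By (10), the inner integral is there at most

$$bH_++C\{(\delta b)_-^2+Lx^2+\epsilon\}.$$

Now add the corresponding inequality with the two solutions interchanged, which replaces $H$ by $-H$. The leading terms combine into

$$E[(bH)(\tau);\tau\in J]-E[(\tilde bH)(\tilde\tau);\tilde\tau\in J]=\mathcal T(u)-F(u),$$

where

$$\mathcal T(u)=E[Z_\tau\delta G_\tau;\tau\in J]-E[\tilde Z_{\tilde\tau}\delta G_{\tilde\tau};\tilde\tau\in J].$$

By the mean value theorem, the errors involving $\delta b$ satisfy

$$C\int_J\{(\delta b)_-^2\,d\mu+(\delta b)_+^2\,d\tilde\mu\}=C\int_J(\delta b)^2(b\vee\tilde b)^{-N}dv\le\frac{C}{N-1}F(u).$$

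Fix $N$ so that the last bound is at most $F(u)/2$. This absorption is the purpose of the clock. We obtain

$$cD(u)+\tfrac12F(u)\le CD(u_1)+\mathcal T(u)+C\kappa(x^2+\bar D)+C\epsilon. \tag{12}$$

**Step 4: the term $\mathcal T$.** Apply (5) to both solutions on each cell, with $\xi=\delta G_{v_i}$. Summing gives

$$\gamma\mathcal T(u)=\sum_iE[(1-\gamma I_{v_i})\,\delta G_{v_i}\Delta_i\delta G]+\gamma\sum_iE[\delta G_{v_i}(O_{v_i}\Delta_iG-\tilde O_{v_i}\Delta_i\tilde G)]+O(\epsilon).$$

By (9), the second sum is at most $C\kappa x\omega+C\epsilon$. In the first sum write $1-\gamma I_{v_i}=(1-\gamma I_{u_1})+\gamma(I_{u_1}-I_{v_i})$, and use the identity

$$2\sum_{i\ge k}\delta G_{v_i}\Delta_i\delta G=(\delta G_u)^2-(\delta G_{v_k})^2-\sum_{i\ge k}(\Delta_i\delta G)^2 .$$

The part containing $I_{u_1}-I_{v_i}$ is at most $E[(\delta G_u)^2;\tau\wedge\tilde\tau\in J]\le C\sqrt\ell\,x^2$.

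In the remaining part, (6) allows us to replace $\sum(\Delta_i\delta G)^2$ by $\sum(\Delta_iW)^2$ at a cost $O(\epsilon)$. Since $W$ is a martingale independent of $\mathcal F_{u_1}$, that sum may in turn be replaced by $W_u^2$ under the expectation. This part is thus at most

$$\tfrac12E|(\delta G_u)^2-W_u^2|+C\epsilon\le ym+y^2+C\epsilon .$$

Insert these bounds in (12), and use $x\le y+m$ and $\sqrt\ell\le\kappa$. With $Q=\bar D+F(u_2)$ we get

$$Q\le C\{D(u_1)+ym+y^2+\kappa(m^2+\omega^2+Q)+\epsilon\}. \tag{13}$$

**Step 5: bounds on $m$ and $y$.** By the Cauchy–Schwarz inequality,

$$(\tilde b^{1-N/2}-b^{1-N/2})^2\le N\,\delta b\,(b^{1-N}-\tilde b^{1-N}).$$

Also $\delta s=\gamma(E\tilde O-EO)$, while $b\,EO\le\omega$ and $\tilde b\,E\tilde O\le\omega$. In the difference of the two equations (8), pair $\delta s$ with $\tilde b^{1-N/2}$ where $\delta s\geq0$, and with $b^{1-N/2}$ elsewhere. This gives

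$$m^2\le C\{F(u_2)+\omega^2\}. \tag{14}$$

Next, $dh=(1-s)\,dU$ implies

$$d\,\delta h=(1-\gamma EI)\,d\,\delta U-\gamma E\tilde O\,d\tilde U+\gamma EO\,dU .$$

So, with errors measured in $L^2$,

$$\delta h_u=\delta h_{u_1}+(1-\gamma EI_{u_1})W_u+O(\ell m+\omega).$$

The definition of $h$ gives $\delta G_u=\delta h_u+\gamma\Pi(I_u\delta G_u)+O(\omega)$. In particular $\|\delta h_{u_1}\|\le2\|\delta G_{u_1}\|+\omega$. Independence of $W$ and $\mathcal F_{u_1}$ gives $\Pi(I_uW_u)=(EI_{u_1})W_u+O(\ell^{1/4}m)$. Together these relations yield

$$\delta G_u-W_u=\gamma\Pi\{I_u(\delta G_u-W_u)\}+O(\|\delta G_{u_1}\|+\omega+\ell^{1/4}m).$$

Since $\gamma<1$,

$$y\le C(\|\delta G_{u_1}\|+\omega+\ell^{1/4}m). \tag{15}$$

**Step 6: a bound on $\omega$.** We show that

$$\omega^2\le\kappa\bar D+C_\kappa\{D(u_1)+\epsilon\}. \tag{16}$$

By symmetry it suffices to treat $\tilde O$. On $\{\tilde O_u=1\}$,

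$$|\tilde Z_u|\le A_u:=\sup_{[0,u]}b+\operatorname{osc}_{[0,u]}G+\operatorname{osc}_{[0,u]}\tilde G .$$

Fix a sign $e$ and put $\zeta=G_{u_1}/\|G_{u_1}\|^2$. For an interval $\mathcal I$ let $\mathcal V_{\mathcal I}=\sup_{\mathcal I}(b-eZ)/f$. Since $G-f\zeta$ is independent of $\zeta$, so is $\mathcal V_{\mathcal I}+e\zeta$.

Let $\mathcal R$ be generated by $\Theta$ and the Gaussian variables orthogonal to $\zeta$, and let $\mathcal B\in\mathcal R$. For a unit Gaussian $\xi$ put $a=1+|\xi|$. Regression on $\zeta$ gives $\mathcal R$-measurable $a^*$ and $A^*$ such that

$$a\le a^*(1+|\zeta|),\qquad A_u\le A^*(1+|\zeta|),\qquad E(a^*)^8\le C,\qquad \|A^*\|\le C\|A_u\| .$$

Let $\nu>0$. Given $\mathcal R$ and $k\le|\zeta|<k+1$, the condition $0\le\mathcal V_{[0,u]}\le\nu a$ confines $\zeta$ to an interval of length $\nu a^*(k+2)$. Summing over $k$ and applying Hölder's inequality gives

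$$E[aA_u;\ \mathcal B,\ 0\le\mathcal V_{[0,u]}\le\nu a]\le C\nu\|A_u\|P(\mathcal B)^{1/4}.$$

Where $\operatorname{sgn}Z_0=e$ and $\mathcal V_{[0,u]}>\nu a$, we have $a|\tilde Z_u|\tilde O_u\le|\tilde\eta_u|V_u/\nu$. Optimising over $\nu$ yields

$$\big(E[a|\tilde Z_u|\tilde O_u;\ \mathcal B,\ \operatorname{sgn}Z_0=e]\big)^2\le C\|A_u\|P(\mathcal B)^{1/4}D(u). \tag{17}$$

As $u\downarrow0$ we have $\|A_u\|\to0$. So (17) proves (16) when $u_2\le u_*$, for some $u_*>0$ depending on $\kappa$.

Otherwise $u_1\ge u_*/2$ for small $\epsilon$, and both barriers are bounded below from time $u_*/4$ on. Consider first the part of $\tilde O_u$ with $\tau\le u_1$. On $\mathcal A$ it satisfies $|\tilde Z_u|\tilde O_u\le C_\kappa|\tilde Z_{u_1}|\tilde O_{u_1}$. By (17) at $u_1$, it is covered by the second term of (16).

For the part with $\tau>u_1$, choose $u_0$ with $\mu(u_0,u_1]=\ell$ and put

$$\Gamma=\mathcal V_{[u_1,u_2]}-\mathcal V_{[0,u_0]}.$$

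This part lies in $\{\Gamma\ge0\}\in\mathcal R$. By (17), it remains to show that $P(\Gamma\ge0)\to0$ as $\epsilon\to0$, uniformly over windows.

The event $\{\mathcal V_{[0,u_0]}<0<\mathcal V_{[u_1,u_2]}\}$ implies $u_0<\tau\le u_2$, so it has probability at most $2\ell$. Given $\mathcal R$, it says that $e\zeta$ lies in an interval of length $\Gamma_+$ with left endpoint $\mathcal V_{[0,u_0]}+e\zeta$. That endpoint is bounded in probability, uniformly over windows. Hence $P(\Gamma>\ell^{3/4})\to0$.

Finally let $\zeta'=(U_{u_1}-U_{u_0})/\|U_{u_1}-U_{u_0}\|$. This variable is independent of $\mathcal F_{u_0}$, and (6) gives $EG_v\zeta'\ge c_\kappa\sqrt\ell$ throughout the window. With $\Theta$ and the Gaussian variables orthogonal to $\zeta'$ held fixed, $\Gamma$ is monotone in $\zeta'$ with slope at least $c_\kappa\sqrt\ell$ in absolute value. Thus $P(0\le\Gamma\le\ell^{3/4})\le C_\kappa\ell^{1/4}$, and (16) follows.

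**Step 7: conclusion.** Put $E_1=\mathcal E(u_1)+\epsilon$. From (14)–(16),

$$m^2\le CQ+C_\kappa E_1,\qquad \omega^2+y^2\le C\kappa Q+C_\kappa E_1 .$$

Using $ym\le\sqrt\kappa\,m^2+y^2/\sqrt\kappa$ in (13), we get $Q\le C\sqrt\kappa\,Q+C_\kappa E_1$. Choose $\kappa$ so that $C\sqrt\kappa\le1/2$. Since $x\le y+m$, the Claim follows. ∎

### 4.2 Proof of Theorem 2

We show that every subsequential limit is a solution. This also proves existence in Theorem 1.

**Step 1: compactness.** Let $\mathcal P_n$ be the empirical law of $(\theta_j,\tau_j,Z^j)$, and write $(\theta,\tau,z)$ for the coordinates. Let

$$\mathcal B_n=\{(k/M,y):0\le k<M,\ 0\le y\le b_n(k/M)\}.$$

By (7) and Lemma 3(ii), the sequence $(\mathcal P_n,K_n,\mathcal B_n)$ is tight, where closed sets carry the compact topology of Kuratowski convergence. Take a subsequential limit $(\mathcal P,K,\mathcal B)$, which may be random.

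The set $\mathcal B$ is the region under an upper semicontinuous function $b\ge0$, bounded on $[0,T]$ by a constant $C_1$. Convergence of $\mathcal B_n$ means that

$$\limsup b_n(t_n)\le b(t)\ \text{ for all grid points }t_n\to t,\qquad b_n(t_n)\to b(t)\ \text{ for some }t_n\to t. \tag{18}$$

Under $\mathcal P$, the time $\tau$ is uniform and $\theta\sim\pi$. Lemma 3(ii) supplies uniform integrability, so

$$K(t,t')=1+\gamma\,\mathcal P\big[(z_t1_{\{\tau>t\}}-\theta)(z_{t'}1_{\{\tau>t'\}}-\theta)\big]. \tag{19}$$

By Lemma 3(iii), the deleted variable minimises $|\hat\beta_j(S_k)|$ up to a factor $1+o(1)$. Hence, $\mathcal P$-almost surely, $|z_\tau|\le b(\tau)$ and $|z_t|\ge b(t)$ for $t<\tau$.

The vector $\hat\beta(S_0)-\beta$ is spherically symmetric, and its squared norm tends to $\gamma/(1-\gamma)$. So $z_0$ has a positive density under $\mathcal P$, and therefore $b(0)=0$.

Let $\mathcal P_\theta$ be the conditional law of $(\tau,z)$ given $\theta$. Let $\mathcal Q_\theta$ be the Gaussian law with mean $\theta$ and covariance $K$, and put $\tau^b=\inf\{t:|z_t|\le b(t)\}$. By (19), this Gaussian process contains an independent $N(0,1)$ summand that is constant in time. Thus the laws $\mathcal Q_\theta$ are mutually equivalent, and

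$$\mathcal Q_\theta\big(\inf_{[0,T]}|z|>C_1+1\big)\ge c. \tag{20}$$

**Step 2: surviving paths are conditioned Gaussian paths.** Fix $t<T$ and define

$$\Lambda_t(z,b)=\max_{e=\pm1}\ \inf_{v\le t}\{ez_v-b(v)\},$$

with $v$ restricted to the grid when the barrier is discrete. Put $\Lambda^j=\Lambda_t(Z^j,b_n^j)$.

By Lemma 3, with probability tending to one, $\tau_j>t$ implies $\Lambda^j\ge-o(1)$, and $\tau_j\le t$ implies $\Lambda^j\le o(1)$. The term $\xi_0$ in (7) gives each of the two infima a bounded conditional density. So the events $\{\tau_j>t\}$ and $\{\Lambda^j>0\}$ differ by probability $o(1)$, uniformly in $j$.

Let $\Phi$ be a bounded Lipschitz functional of the path on $[0,t]$, and let $\phi$ be continuous. Averaging over the fresh variables $\xi^*_i$ only, put

$$\Psi(\theta,\Phi)=E^*[\Phi(\theta+G^*);\ \Lambda_t(\theta+G^*,b_n)>0],$$

$$\Xi=\frac1M\sum_i\phi(\theta_i)1_{\{\tau_i>t\}}\{\Phi(Z_i)\Psi(\theta_i,1)-\Psi(\theta_i,\Phi)\}.$$

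Define $\Psi^j$ and $\Xi^j$ in the same way from the $j$-protected path, omitting the index $j$ from all sums and multiplying $G^*$ by $\sqrt n/\|X_j\|$. They are $\mathcal G_j$-measurable, and (7) gives

$$\Psi^j(\theta_j,\Phi)=E[\Phi(Z^j);\Lambda^j>0\mid\mathcal G_j].$$

On $\{\tau_j>t\}$ the two elimination paths agree up to time $t$. The two versions of $G^*$ then differ uniformly by $o_P(1)$. By the same density bound, $\Psi^j-\Psi$ and $\Xi^j-\Xi$ are $o_P(1)$ on that event. Therefore

$$E\,\Xi^2=\frac1M\sum_j\phi(\theta_j)\,E\Big[\Xi^j1_{\{\Lambda^j>0\}}\{\Phi(Z^j)\Psi^j(\theta_j,1)-\Psi^j(\theta_j,\Phi)\}\Big]+o(1).$$

Each expectation in the sum vanishes on conditioning on $\mathcal G_j$. Thus $\Xi\to0$ in probability.

If $z_n\to z$ uniformly, (18) shows that the limit points of $\Lambda_t(z_n,b_n)$ lie between $\Lambda_t(z,b)$ and $\Lambda_{t'}(z,b)$, for every $t'<t$. Neither bound has an atom at zero under $\mathcal Q_\theta$. Hence

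$$\Psi(\theta,\Phi)\to\mathcal Q_\theta[\Phi;\tau^b>t]$$

whenever $\mathcal Q_0(\tau^b=t)=0$. The convergence is uniform in $\theta$, because $\xi^*_0$ makes $\Psi$ uniformly Lipschitz in $\theta$.

By Fubini's theorem, the condition $\mathcal Q_0(\tau^b=t)=0$ holds almost surely for all $t$ in some deterministic countable dense set $\mathbb T$. Take countable determining families of $\Phi$ and $\phi$. We conclude that almost surely, for $t\in\mathbb T$ and $\pi$-almost every $\theta$,

$$\mathcal P_\theta[\Phi;\tau>t]=q_t(\theta)\,\mathcal Q_\theta[\Phi;\tau^b>t] \tag{21}$$

for all bounded measurable functionals $\Phi$ of the path on $[0,t]$. Here $q_t=\mathcal P_\theta(\tau>t)/\mathcal Q_\theta(\tau^b>t)$, which is bounded by (20).

**Step 3: the factor $q_t$ equals one.** Take $t<t'$ in $\mathbb T$. Apply (21) at both times to the indicator of $\{\inf_{[0,t]}|z|>C_1+1\}$. Under either law, such a path survives until $t$, and it survives until $t'$ unless $\operatorname{osc}_{[t,t']}z\ge1$. Fourth moments and (20) give

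$$E\int|q_{t'}-q_t|\,d\pi\le C(t'-t)^2 .$$

Refining partitions shows that $q_t$ does not depend on $t$. Since $b(0)=0$, letting $t\downarrow0$ gives $q_t=1$.

Now (21), the uniform law of $\tau$, and (19) give (3) and (4), first on $\mathbb T$ and then everywhere by continuity. So the limit is a solution. By Section 4.1 it is deterministic and does not depend on the subsequence.

The measures in (21) determine the law of the stopped path, which proves part (i). We have also shown that $K_n\to K$ and that (18) holds in probability. Finally, (2) and Lemma 3(iii) give

$$\frac{RSS(S_k)-RSS(S_0)}n=\gamma\,\mathcal P_n[(1-s(\tau))z_\tau^2;\ \tau<t]+o_P(1)\to r(t)-r(0).$$

Also $RSS(S_0)/n\to1-\gamma$. Monotonicity makes the convergence locally uniform. ∎

### 4.3 Proofs of the corollaries

**Corollary 1.** Put $\vartheta=(1-s)b/\sqrt r$. By Lemma 3(iii) and Theorem 2,

$$T_j(S_k)=(1+o_P(1))\,Z_j(t)\,(1-s(t))/\sqrt{r(t)},\qquad t=k/M,$$

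uniformly in $k\le TM$ and $j\in S_k$. By (18), $\hat k_\alpha/M$ asymptotically lies between $t_\alpha$ and $t_\alpha^+=\inf\{t:\vartheta(t)>z_\alpha\}$. The intervals $(t_\alpha,t^+_\alpha)$ are disjoint for different $\alpha$, so only countably many are nonempty.

We have $t_\alpha>0$, because $b(t)\to0$ as $t\downarrow0$. Suppose that $\vartheta\le z_\alpha$ on all of $[0,1)$. Since $RSS\le\|Y\|^2$, the function $r$ is bounded, and then so is $b$. By Lemma 1(i), $G$ is bounded almost surely. Its independent constant summand gives $P(\tau=\infty)>0$, contradicting (3). Hence $t_\alpha^+<1$.

For the last assertion let $t=t_\alpha$, so that $\vartheta(t)\ge z_\alpha$. It suffices to bound the probability of $\{\tau>t,\ |Z_t|\le b(t)+x\}$. Let $\zeta'$ be the increment $U_t-U_{t-x^2}$, normalised to have variance one. By (6), $EG_t\zeta'\ge cx$ for small $x$.

For each sign $e$ of $Z_0$, shifting $\zeta'$ by $-e/c$ maps the event into $\{t-x^2<\tau\le t\}$, which has probability $x^2$. The Cameron–Martin formula and Hölder's inequality give the bound $C_px^p$ for every $p<2$. ∎

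**Corollary 2.** After projection onto $x_0^\perp$, the procedure is ordinary backward elimination with $n-1$ observations. Formula (7) holds for $x_0$, and the stopping time depends only on the projected data. With $t=t_\alpha$, it follows that

$$\|x_0\|(\hat\beta_0-\beta_0)\Rightarrow N(0,K(t,t)),\qquad \|x_0\|^2\Omega_{00}\to\frac1{1-s(t)},\qquad \hat\sigma^2\to\frac{r(t)}{1-s(t)},$$

where $\hat\sigma^2$ is the reported residual variance. This gives the formula for $\lambda^2$.

To show that $\lambda>1$, put $f_v=EG_vh_t$, which is positive by Lemma 2(iii). Regard $\eta_t$ as a functional of the path. By the Cameron–Martin formula, $Eh_t\eta_t$ is the derivative of $E\eta_t(Z+af)$ at $a=0$.

Paths that survive both with and without the shift contribute $(1-t)f_t$ to this derivative. The other contributions are nonnegative, by the monotonicity of $\eta_t$ noted in the proof of Lemma 2(iii). Paths with $0\le\sup_{[0,t]}(b-Z)/f<a$ gain at least $b(t)>0$. This supremum is the sum of $-h_t/r(t)$ and an independent variable, so it has a positive continuous density. Therefore $Eh_t\eta_t>(1-t)f_t$.

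Since $f_t=r(t)+\gamma Eh_t\eta_t$, we get $(1-s(t))f_t>r(t)$. The inequality $f_t^2\le K(t,t)\,r(t)$ completes the proof. ∎

## 5 Appendix

**Proof of Lemma 1.** (i) Equation (4) gives $(1-\gamma)\|G_t\|^2\le1+E\Theta^2$. For $v<v'$ it also gives

$$\|G_{v'}-G_v\|^2=\gamma E[(G_{v'}-G_v)^2;\tau>v']+\gamma E[Z_v^2;v<\tau\le v']. \tag{22}$$

By the Cauchy–Schwarz inequality, $\|G_{v'}-G_v\|^2\le\varrho\,(v'-v)^{1/2}$ on $[t,t']$ for some finite $\varrho$. Take the least such $\varrho$, and put $\bar b=\sup_{(t,t']}b$.

On the last event in (22), $|Z_v|\le\bar b+\operatorname{osc}_{[v,v']}G$. Hence $\|G_{v'}-G_v\|^2\le C(\bar b^2+\varrho)(v'-v)$. If $t'-t$ is below a fixed constant, minimality gives $\varrho\le\bar b^2$, and (i) follows. Longer intervals are handled by the triangle inequality.

(ii) Since $Z_0$ has a positive density and $P(\tau=0)=0$, we have $b(0)=0$. We claim that for $a\in(0,1)$,

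$$b(t')\ge(1-a)\,b(t)\qquad\text{if }0<t'-t\le ca^4. \tag{23}$$

Suppose not. Put $x_i=(1-a+a2^{-i})b(t)$. Let $t_i$ be the last time in $[t,t']$ at which $b\ge x_i$, and put $\ell_i=t'-t_i$. Upper semicontinuity at $t'$ gives $\inf_i\ell_i>0$.

A path stopped in $(t_{i+1},t']$ oscillates by at least $x_i-x_{i+1}$ on $[t_i,t']$. Moreover $b\le b(t)$ on $(t_i,t']$. So (3), part (i) and fourth moments give $\ell_{i+1}\le Ca^{-4}16^i\ell_i^2$. For small $c$ this forces $\ell_i\to0$, a contradiction.

Together with upper semicontinuity, (23) gives right-continuity. If $b$ vanished on an interval $(0,t]$, then $G$ would be constant there by (i), contradicting (3). Iterating (23) now gives the lower bound on compact sets.

Finally, $\limsup_{v\uparrow\tau}b(v)\le|Z_\tau|\le b(\tau)$. A real function exceeds its left upper limit at only countably many points, and $\tau$ has no atoms. ∎

**Proof of Lemma 2.** Write $\Delta$ for increments over $[t,t']$, and put $R=Z_{t'}1_{\{t<\tau\le t'\}}$. Then $\Delta\eta=1_{\{\tau>t\}}\Delta G-R$.

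For $v\le t$ we have $\eta_v-\Theta=G_v$ wherever $\Delta\eta\ne0$. So (4) gives $EG_v\Delta G=\gamma EG_v\Delta\eta$. This proves (5) and shows that $\Delta h\perp\mathcal H_t$.

By (4), the map $G_v\mapsto\gamma\Pi\eta_v=\gamma\Pi(\eta_v-\Theta)$ extends to a linear operator on $\mathcal H_t$ of norm at most $\sqrt\gamma<1$. Hence $\{h_v:v\le t\}$ spans $\mathcal H_t$. At time zero, $h_0=(1-\gamma)G_0$ and $\|G_0\|^2=1/(1-\gamma)$.

On the support of $R$ we have $|R|\le b(\tau)+\operatorname{osc}_{[t,t']}G$. Pair $R$ with a unit Gaussian variable, truncate that variable at $C\sqrt{\log(1/\rho)}$ in the first summand, and use Hölder's inequality in the second. This bounds $\|\Pi R\|$ by the right side of (6).

Write $\Delta G=\xi_1+\xi_2$, with $\xi_1\in\mathcal H_t$ and $\xi_2$ independent of $\mathcal F_t$. Then

$$\Delta h=\{\xi_1-\gamma\Pi(1_{\{\tau>t\}}\xi_1)\}+(1-s(t))\,\xi_2+\gamma\Pi R .$$

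Projecting on $\mathcal H_t$ gives $(1-\gamma)\|\xi_1\|\le\|\Pi R\|$. Therefore

$$\|\Delta h-(1-s(t))\Delta G\|\le C\|\Pi R\|. \tag{24}$$

The same decomposition in (22) gives $(1-s(t))\|\Delta G\|^2=\gamma\int_t^{t'}b^2+o(t'-t)$, uniformly in $t$. Summing over fine partitions and using (24), we obtain $\|h_t\|^2=r(t)$. Then (24) implies (6), which proves (i) and (ii).

For (iii), note that on continuous paths

$$\eta_t(z)=z_t1_{\{z>b\text{ on }[0,t]\}}+z_t1_{\{z<-b\text{ on }[0,t]\}}$$

is nondecreasing in $z$. Let $\xi\in\mathcal H_T$ and $f_v=EG_v\xi$. If $f\ge0$ on $[0,t]$, then

$$E\xi\eta_t=\frac{d}{da}E\eta_t(Z+af)\Big|_{a=0}\ge0,$$

and so $f_t\ge E\xi h_t$.

Suppose that $E\xi h_t\ge1-\gamma$ for all $t$. Then $f_0>0$, and the preceding inequality shows that $f$ has no first zero. Hence $f\ge1-\gamma$. Apply this first to $\xi=h_{t'}$ and then to $\xi=G_{t'}$. ∎

**Proof of Lemma 3.** (i) Let $\mathcal G_j$ be generated by $X_j$ and by the projections of $\varepsilon$ and the other columns onto $X_j^\perp$. Put $\xi_0=X_j'\varepsilon/\|X_j\|$ and $\xi_i=X_j'X_i/\|X_j\|$. The independence assertions follow from (A1).

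By the Frisch–Waugh identity, the listed quantities are those of the projected regression. The first formula in (7) is the normal equation for $X_j$. The second is block inversion.

(ii) Let $\mathcal A_j$ be the event on which the projected design has singular values in $[c\sqrt n,C\sqrt n]$, the projected noise has norm at most $C\sqrt n$, and $|\,\|X_j\|^2/n-1|\le n^{-1/3}$. Since $\gamma<1$, the standard Gaussian bounds give $P(\mathcal A_j^c)=o(1/n)$.

On $\mathcal A_j$, the projected coefficient vectors have bounded norm, and $c\le n\Omega^S_{ii}\le C$ for $i\neq j$. Up to time $T$ at least $cn$ variables compete for deletion, so $b_n^j\le C$. For $k<l\le TM$, Pythagoras' theorem and (2) give

$$\sum_{i\ne j}\{\hat\beta_i(S_l^j)-\hat\beta_i(S_k^j)\}^2\le\frac Cn\{RSS(S_l^j)-RSS(S_k^j)\}\le\frac Cn\sum_{k\le p<l}b_n^j(p/M)^2. \tag{25}$$

With (7), this proves the variance bounds. The same argument applied to the full design handles $b_n$ and $G^*$.

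(iii) On $\mathcal A_j$, the quadratic form in (7) has a matrix of operator norm $O(1/n)$. Apply Bernstein's inequality conditionally on $\mathcal G_j$ along the protected path, and take a union bound over $j$ and $k$. Since $S_k^j=S_k$ for $j\in S_k$, with probability tending to one

$$n\Omega_{jj}^{S_k}=1+\operatorname{tr}\Omega^{S_k}+O(n^{-1/3})$$

for all $k\le TM$ and $j\in S_k$. Summing over $j\in S_k$ and solving for the trace gives the first assertion.

By (7) and (25), with probability tending to one the increment of $Z^j$ at step $k$ is at most $n^{-1/3}b_n^j(k/M)$ in absolute value, for all $j$ and all $k\le TM$. For $k<M\tau_j$, the first assertion gives $|Z^j_{k/M}|\ge(1-o(1))\,b_n^j(k/M)$. So $Z^j$ does not change sign before $j$ is deleted. ∎
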